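\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate}
\usepackage{booktabs,tabularx,tikz}
\usepackage[parfill]{parskip}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\declaretheorem[numberwithin=section]{theorem}
\declaretheorem[sibling=theorem]{corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\K}{\hat K}
\newcommand{\bt}{{\boldsymbol{\theta}}}
\newcommand{\bto}{{\boldsymbol{\theta}_{\mathrm{old}}}}
\newcommand{\Lm}{L^{\mathrm{clip}}_{\mathrm{mod}}}
\newcommand{\La}{L^{\mathrm{clip}}_{\mathrm{arg}}}
\newcommand{\AR}{A^{\mathrm R}}
\newcommand{\AI}{A^{\mathrm I}}
\newcommand{\mel}[3]{\langle #1|#2|#3\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\clip}{clip}
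\DeclareMathOperator{\sg}{sg}

\title{No Detours: A Short Proof of the Improvement Certificate\\ for Proximal Wavefunction Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Proximal Wavefunction Optimization (PWO) trains a neural quantum state by minimizing a clipped surrogate for its energy. Its main guarantee, due to Duque et al., is an improvement certificate: inside an amplitude and phase trust region, the energy change is at most the surrogate plus an explicit penalty. The existing proof passes through the infidelity of the two states, which takes a choice of global phase, a three-case trigonometric estimate, and a separate overlap bound. We show that none of these is needed. One identity and the inequality $|e^{i\alpha}-1-i\alpha|\le\alpha^2/2$ prove the certificate in half a page, over its whole stated range. The proof drops the assumption on local energies, gives a constant that is bounded uniformly over reference states, and yields first-order consistency as a corollary. Finally, a comparison of two plane areas recovers the bound for unconstrained updates, with the constant $4\pi^2$ reduced to $2\pi$.
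\end{abstract}

\section{Introduction}

Neural quantum states (NQS) approximate the ground state of a many-body Hamiltonian by a neural network trained on Monte Carlo estimates of the energy \citep{carleo}. Samples and local energies are expensive, so it pays to use each batch for several updates. \citet{duque} do this with \emph{Proximal Wavefunction Optimization} (PWO), which adapts the clipped objective of Proximal Policy Optimization (PPO) \citep{ppo} to complex wavefunctions. Their analysis culminates in the \emph{clipped PWO improvement certificate}, which says when a decrease of this objective forces a decrease of the energy.

Their proof, the only one we know of, has two halves. The first bounds the error of the surrogate by the infidelity between the old and new states. This calls for a scalar inequality valid at all probability ratios, which is proved in three cases. The second bounds the infidelity by the radii of the trust region. The route also has a quantitative cost. Infidelity measures the update only on average, so the local energy must be bounded at every configuration, and that bound can diverge as an amplitude tends to zero.

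\textbf{Contributions.}
The trust region already bounds the update at every configuration, so the two roles can be exchanged: \emph{we bound the update pointwise and the local energy in mean square.} The latter bound holds for free, and infidelity disappears from the argument.
\begin{itemize}
\item We prove the certificate directly, with no auxiliary lemma, case distinction or phase convention (Theorem~\ref{thm:main}). The entire proof is Appendix~\ref{app:main}.
\item The estimate is two-sided, so first-order consistency of PWO and the policy-gradient form of the energy gradient follow without a separate derivation of that gradient (Corollary~\ref{cor:first}).
\item We also recover the original bounds for unconstrained updates and the original explicit constant, using an area comparison in place of the case analysis (Theorem~\ref{thm:finite} and Corollary~\ref{cor:const}). Theorem~\ref{thm:main} does not depend on these results.
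\end{itemize}

\section{Background}

\subsection{Neural Quantum States}

A state of $N$ spins is a complex vector $\psi$ indexed by configurations $\s\in\{\pm1\}^N$, and an NQS is a parameterized family $\psi_\bt$ of such vectors. We normalize all states. The Born distribution of $\psi$ is $\mathcal P(\s)=|\psi(\s)|^2$, and its energy under a Hermitian Hamiltonian $\hat H$ is $E[\psi]=\mel{\psi}{\hat H}{\psi}$. We write $\norm{\cdot}$ for the Euclidean and operator norms. For a function $f$ on configurations, $f\psi$ is the pointwise product and $\norm{f}_\infty$ is the maximum of $|f|$ on the support of $\psi$. In particular, $\norm{f\psi}\le\norm{f}_\infty$.

\subsection{Variational Monte Carlo}

Fix a reference state $\psi=\psi_\bto$, let $\E$ denote expectation under its Born distribution, and put $\K=\hat H-E[\psi]$. On the support of $\psi$, the centered local energy, or \emph{advantage}, is
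\[
A(\s)=\AR(\s)+i\AI(\s):=\frac{(\K\psi)(\s)}{\psi(\s)}.
\]
By these definitions, for every function $f$,
\begin{equation}\label{eq:vmc}
\E[f^*A]=\mel{f\psi}{\K}{\psi},\qquad\text{and}\qquad \E[A]=\mel{\psi}{\K}{\psi}=0.
\end{equation}
The standard deviation of the energy in the state $\psi$ is $\sigma:=\norm{\K\psi}\le\norm{\K}$.

\section{Proximal Wavefunction Optimization}

We recall the objective of \citet{duque}. Let $\psi'=\psi_\bt$ have the same support as $\psi$, and let $\Delta E=E[\psi']-E[\psi]$. On that support, write
\[
z=\psi'/\psi=te^{i\alpha},\qquad t>0,\quad \alpha\in(-\pi,\pi],\qquad r=t^2,\qquad \phi=2\alpha .
\]
Thus $r$ is the ratio of Born probabilities and $\alpha$ is the wrapped phase difference. PWO minimizes the sum of
\begin{align*}
\Lm&=\E\bigl[\max\bigl(r\AR,\ \clip(r,1-\epsilon,1+\epsilon)\AR\bigr)\bigr],\\
\La&=\E\bigl[\sg(r)\max\bigl(\phi\AI,\ \clip(\phi,-\delta,\delta)\AI\bigr)\bigr].
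\end{align*}
Here $\clip(x,a,b)$ is the point of $[a,b]$ nearest to $x$, and $\sg(r)$ has the value $r$ but is held constant under differentiation. A maximum is at least its first argument, so the losses dominate the unclipped surrogate:
\begin{equation}\label{eq:S}
\Lm+\La\ \ge\ S:=\E\bigl[r\AR+2r\alpha\AI\bigr].
\end{equation}
The penalty in the certificate is a multiple of
\[
D(\epsilon,\delta):=1-\frac{1+\sqrt{1-\epsilon^2}}{2}\,\cos^2\!\Bigl(\frac\delta2\Bigr).
\]

\section{Theoretical Analysis}

The penalty $D$ is at least a constant times $(\epsilon+\delta)^2$. To prove the certificate, it is therefore enough to show that $\Delta E$ and $S$ differ by a second-order term. Table~\ref{tab:compare} sets this route beside the original one.

\begin{restatable}[Clipped PWO improvement certificate]{theorem}{mainthm}\label{thm:main}
Let $\psi,\psi'$ be normalized states with common support, and let $0\le\epsilon\le1$ and $0\le\delta\le\pi$. Suppose that $|r-1|\le\epsilon$ and $|\alpha|\le\delta$ throughout the support. Then
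\begin{equation}\label{eq:twosided}
|\Delta E-S|\le\bigl(\norm{\K}+\sqrt2\,\sigma\bigr)(\epsilon+\delta)^2 ,
\end{equation}
and, with $C=32\norm{\K}$,
\begin{equation}\label{eq:cert}
\Delta E\le\Lm+\La+2C\,D(\epsilon,\delta).
\end{equation}
\end{restatable}

The proof is in Appendix~\ref{app:main}. The certificate of \citet[Section~4]{duque} asserts Eq.~\eqref{eq:cert} for some finite $C$ depending on the reference state, under the same hypotheses together with bounded local energies. Our constant is at most $32$ times the spectral width of $\hat H$, so a single value serves along a whole training run. Letting the trust region shrink in Eq.~\eqref{eq:twosided} gives their two statements about gradients.

\begin{table}[t]
\centering\small
\begin{tabularx}{\linewidth}{@{}lXX@{}}
\toprule
&\textbf{\citet{duque}}&\textbf{Theorem~\ref{thm:main}}\\
\midrule
Size of the update&Infidelity&The given radii $\epsilon,\delta$\\
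Global phase&Chosen so that $\langle\psi|\psi'\rangle\ge0$&No choice needed\\
Scalar estimate&Lemma with three cases&Taylor remainder of $e^{i\alpha}$\\
Overlap estimate&Lemma based on concavity&Not needed\\
Local energy&Bounded pointwise&Enters through $\sigma\le\norm{\K}$\\
\bottomrule
\end{tabularx}
\caption{Ingredients of the two proofs of the certificate.}
\label{tab:compare}
\end{table}

\begin{restatable}[First-order consistency]{corollary}{firstcor}\label{cor:first}
Let $\psi_\bt$ be differentiable at $\bto$, with constant support nearby. For any clipping parameters $\epsilon,\delta>0$,
\[
\nabla_\bt\bigl(\Lm+\La\bigr)=\nabla_\bt E[\psi_\bt]\qquad\text{at }\bt=\bto .
\]
If the amplitudes of $\psi_\bt$ are positive, this gradient equals $\E[\AR\,\nabla_\bt\log\mathcal P_\bt]$.
\end{restatable}

The proof is in Appendix~\ref{app:first}. The intermediate bounds of the original argument have an interest of their own, since they apply outside any trust region. To state them, define
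\[
\mathcal A=2\E\bigl[\sqrt r\,(\AR\cos\alpha+\AI\sin\alpha)\bigr],\qquad
C_*=\norm{\K}+\norm{\AR}_\infty+2\pi\norm{\AI}_\infty,
\]
and let $\mathcal I=1-|\langle\psi|\psi'\rangle|^2$ be the infidelity.

\begin{restatable}[Unconstrained updates]{theorem}{finitethm}\label{thm:finite}
For all normalized $\psi,\psi'$ with common support,
\[
|\Delta E-\mathcal A|\le\norm{\K}\,\norm{\psi'-\psi}^2,\qquad
|\Delta E-S|\le C_*\norm{\psi'-\psi}^2 .
\]
If $\langle\psi|\psi'\rangle\ge0$, then $\norm{\psi'-\psi}^2=2\bigl(1-\sqrt{1-\mathcal I}\bigr)\le2\mathcal I$.
\end{restatable}

The proof is in Appendix~\ref{app:finite}. Under the convention $\langle\psi|\psi'\rangle\ge0$ of \citet[Appendix~B.4]{duque}, the first inequality is their infidelity energy bound. The second is their modulus--phase surrogate bound, except that their constant, which we call $C_0$, has $4\pi^2$ where $C_*$ has $2\pi$.

Their certificate is stated for $|\alpha|\le\delta$, while its proof works with $|\phi|\le\delta$ and produces $C=C_0$. Theorem~\ref{thm:main} covers both hypotheses. The next result shows that the explicit constant is not lost either.

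\begin{restatable}[State-dependent constants]{corollary}{constcor}\label{cor:const}
Under the hypotheses of Theorem~\ref{thm:main}, Eq.~\eqref{eq:cert} also holds with $C=2C_*$. If moreover $|\phi|\le\delta$ throughout the support, it holds with $C=C_*\le C_0$.
\end{restatable}

The proof is in Appendix~\ref{app:const}.

\section{Examples}

A single spin, with Pauli operators $\hat\sigma^x$ and $\hat\sigma^z$, illustrates the constants and hypotheses above.

\textbf{Small Amplitudes.}
Take $\hat H=-\hat\sigma^x$ and $\psi=(\sqrt{1-p},\sqrt p)$. The local energy of the second configuration is $-\sqrt{(1-p)/p}$, so $C_0$ and $C_*$ diverge as $p\to0$. The constant of Theorem~\ref{thm:main} is at most $64$ for every $p$.

\textbf{Pure Phase Updates.}
Take $\hat H=-\hat\sigma^x$, $\psi=(1,1)/\sqrt2$ and $\psi'=(e^{i\delta},e^{-i\delta})/\sqrt2$, with $\epsilon=0$ and $0<\delta<\pi/2$. Then $A$, $\sigma$ and both losses vanish, $\norm{\K}=C_*=C_0=2$, and $\Delta E=2\sin^2\delta$. Letting $\delta\to0$ shows that the coefficient of $\norm{\K}$ in Eq.~\eqref{eq:twosided} is optimal. Also, Eq.~\eqref{eq:cert} requires $C\ge4\cos^2(\delta/2)$, so the factor $2$ in Corollary~\ref{cor:const} cannot be lowered when only $|\alpha|\le\delta$ is assumed.

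\textbf{Global Phase.}
Take $\hat H=\hat\sigma^z$, $\psi=(1,1)/\sqrt2$ and $\psi'=-(\cos x)\psi-(\sin x)\hat\sigma^z\psi$, with $0<x<\pi/4$. Then $\Delta E=\sin2x>0$, whereas
\[
\mathcal A+2\norm{\K}\bigl(1-\sqrt{1-\mathcal I}\bigr)=2(1-\sin x-\cos x)<0 .
\]
The infidelity form of Theorem~\ref{thm:finite} therefore needs its phase convention.

\section{Related Work}

\textbf{Trust-Region Bounds.}
Guarantees of the form ``surrogate plus penalty'' go back to \citet{cpi} and \citet{trpo}, and \citet{sun} express the penalty through deviations of the probability ratio. PWO and the statements reproved here are due to \citet{duque}. We share with their proof the standard expansion of a quadratic form about the reference state, and inequality~\eqref{eq:S}, which comes from PPO \citep{ppo}. In the supplementary results, the first bound of Theorem~\ref{thm:finite} and the formula for the amplitude error follow their argument, and Appendix~\ref{app:const} uses a weaker form of their chord bound on $\E[\sqrt r]$. What we add is the direct pointwise estimate and the reading of the phase error as an area. Comparing a sector with a triangle is itself the textbook way to prove $\sin\alpha\le\alpha$.

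\textbf{Local Energies in Variational Monte Carlo.}
The energy gradient formula for real wavefunctions is classical; see, for example, \citet{abrahamsen}. \citet{grohs} prove that local energies are generically heavy-tailed for a standard class of continuum wavefunctions, because of their nodes. Our first example is a discrete analogue, and one reason to prefer a certificate that involves only the second moment.

\section{Conclusion}

The PWO improvement certificate is a second-order Taylor estimate. Once the trust-region constraints are used pointwise, it follows from one identity and the Cauchy--Schwarz inequality, with a constant controlled by the Hamiltonian alone. The same identity gives the other guarantees of \citet{duque}.

\newpage
\appendix
\section{Mathematical Statements}

\subsection{Proof of the Improvement Certificate}\label{app:main}
\mainthm*

\begin{proof}
We have $\Delta E=\mel{z\psi}{\K}{z\psi}$, and Eq.~\eqref{eq:vmc} gives $S=\Re\mel{(r+2ir\alpha)\psi}{\K}{\psi}$. Put $\eta=(z-1)\psi$. Expanding $z\psi=\psi+\eta$ and using $\mel{\psi}{\K}{\psi}=0$, we get
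\begin{equation}\label{eq:identity}
\Delta E-S=\mel{\eta}{\K}{\eta}+\Re\mel{w\psi}{\K}{\psi},\qquad w:=2z-1-r-2ir\alpha .
\end{equation}
Since $z=te^{i\alpha}$ and $r=t^2$, the function $w$ is a sum of three second-order terms:
\[
w=2t\,(e^{i\alpha}-1-i\alpha)-2it\alpha(t-1)-(t-1)^2 .
\]
In the trust region, $t\le\sqrt2$, $|t-1|\le|r-1|\le\epsilon$, and $|e^{i\alpha}-1-i\alpha|\le\alpha^2/2\le\delta^2/2$. Hence
\[
|w|\le t\delta^2+2t\delta\epsilon+\epsilon^2\le\sqrt2\,(\epsilon+\delta)^2,\qquad
|z-1|\le|t-1|+|e^{i\alpha}-1|\le\epsilon+\delta .
\]
The same bounds hold for $\norm{w\psi}$ and $\norm{\eta}$, respectively. By Cauchy--Schwarz, the right side of Eq.~\eqref{eq:identity} has absolute value at most $\norm{\K}\norm{\eta}^2+\sigma\norm{w\psi}$, which proves Eq.~\eqref{eq:twosided}.

Both factors of the product in the definition of $D$ lie in $[0,1]$. Dropping one at a time gives
\[
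D\ge\frac{1-\sqrt{1-\epsilon^2}}2\ge\frac{\epsilon^2}4,\qquad
D\ge\sin^2\frac\delta2\ge\frac{\delta^2}{\pi^2},
\]
so $(\epsilon+\delta)^2\le(2+\pi)^2D$. As $\sigma\le\norm{\K}$ and $(1+\sqrt2)(2+\pi)^2<64$, Eqs.~\eqref{eq:twosided} and~\eqref{eq:S} give Eq.~\eqref{eq:cert}.
\end{proof}

\subsection{First-Order Consistency}\label{app:first}
\firstcor*

\begin{proof}
At $\bto$ we have $z=1$, so $r$ and $\alpha$ are differentiable there. There are finitely many configurations, so $\norm{r-1}_\infty$ and $\norm{\alpha}_\infty$ are $O(\norm{\bt-\bto})$. Applying Eq.~\eqref{eq:twosided} with these two numbers as radii gives $\Delta E-S=O(\norm{\bt-\bto}^2)$. Thus $E[\psi_\bt]$ and $S$ have the same gradient at $\bto$.

For fixed $\epsilon,\delta>0$, both clips are inactive near $\bto$. The stop-gradient omits only the term $\E[\phi\AI\nabla_\bt r]$, which vanishes at $\bto$ because $\phi=0$ there. The clipped objective therefore also has the gradient of $S$. For positive amplitudes, $\alpha=0$ and $S=\E[r\AR]$, and $\nabla_\bt r=\nabla_\bt\log\mathcal P_\bt$ at $\bto$.
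\end{proof}

\subsection{Unconstrained Updates by Comparing Areas}\label{app:finite}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=3.6]
\fill[blue!7] (1.7174,0) arc (0:180:0.7174) -- cycle;
\draw[blue,dashed] (1.7174,0) arc (0:180:0.7174);
\fill[red!30] (1,0) -- (1.25,0) arc (0:35:1.25) -- cycle;
\draw (-0.05,0) -- (1.8,0);
\draw[thick] (0,0) -- (1.25,0) arc (0:35:1.25) -- cycle;
\draw[thick] (1,0) -- (35:1.25);
\draw (0.14,0) arc (0:35:0.14);
\node at (17:0.2) {$\alpha$};
\node[below] at (0,0) {$0$};
\node[below] at (1,0) {$1$};
\node[below] at (1.25,0) {$t$};
\node[above] at (35:1.25) {$z$};
\node[blue] at (1.48,0.25) {$B$};
\end{tikzpicture}
\caption{The triangle with vertices $0,1,z$ and the sector ending at $z$ differ (red) only inside the upper half of the disc $B$.}
\label{fig:area}
\end{figure}

\finitethm*

\begin{proof}
By Eq.~\eqref{eq:vmc}, $\mathcal A=2\Re\mel{\psi'}{\K}{\psi}$. Hence $\Delta E-\mathcal A=\mel{\eta}{\K}{\eta}$ with $\eta=\psi'-\psi$, which gives the first bound. The statement about $\mathcal I$ follows from $\norm{\eta}^2=2-2\Re\langle\psi|\psi'\rangle$.

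For the second bound we use Eq.~\eqref{eq:identity}, whose derivation did not involve the trust region. Its last term equals $\E[\AR\Re w+\AI\Im w]$, where
\[
\Re w=-|z-1|^2,\qquad \Im w=4\Bigl(\frac{t\sin\alpha}2-\frac{t^2\alpha}2\Bigr).
\]
Since $\E|z-1|^2=\norm{\eta}^2$, it suffices to show that $|\Im w|\le2\pi|z-1|^2$. By symmetry and continuity we may assume $0<\alpha<\pi$.

The two fractions are the areas of the triangle with vertices $0,1,z$ and of the sector $\{\rho e^{i\beta}:0\le\rho\le t,\ 0\le\beta\le\alpha\}$; see Figure~\ref{fig:area}. Let $B$ be the closed disc with center $1$ and radius $|z-1|$. It contains the side $[1,z]$ of the triangle. It also contains the arc of the sector, because $|te^{i\beta}-1|^2=1+t^2-2t\cos\beta$ increases with $\beta\in[0,\alpha]$. In each direction $\beta\in[0,\alpha]$, the triangle extends from $0$ to a point of that side, and the sector from $0$ to a point of that arc. They differ only between these two points, hence only within the convex set $B$. Both shapes lie in the upper half-plane, so their areas differ by at most $\frac\pi2|z-1|^2$, as required.
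\end{proof}

The constant in $|\Im w|\le2\pi|z-1|^2$ is optimal: take $\alpha=\pi$ and $t\to\infty$.

\subsection{State-Dependent Constants}\label{app:const}
\constcor*

\begin{proof}
Put $m=\E[t]$ and $c=\cos(\delta/2)\in[0,1]$. Since $\E[t^2]=1$, we have $m\le1$. With $a=\sqrt{1-\epsilon}$ and $b=\sqrt{1+\epsilon}$, the inequality $(t-a)(b-t)\ge0$ gives $t^2+ab\le(a+b)t\le2t$. Averaging yields $m\ge(1+ab)/2$, and so $1-mc^2\le D$.

Now $\norm{\psi'-\psi}^2=2-2\E[t\cos\alpha]$. If $|\alpha|\le\delta$, then $\cos\alpha\ge2c^2-1$, and this quantity is at most $2+2m-4mc^2\le4D$. If $|\phi|\le\delta$, then $\cos\alpha\ge c\ge c^2$, and it is at most $2-2mc^2\le2D$. Both claims follow from Theorem~\ref{thm:finite} and Eq.~\eqref{eq:S}.
\end{proof}

\section{Limitations}

Like the original certificate, ours concerns exact expectations and assumes that the constraints hold on the whole support, which clipping on a finite batch does not ensure. For local Hamiltonians, $\norm{\K}$ typically grows in proportion to the number of spins. We have not optimized the factor $32$; for numerical use, Eq.~\eqref{eq:twosided} is always at least as tight.

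\end{document}
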